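# THE METHOD OF SUCCESSIVE AVERAGES CAN FAIL IN CONTINUOUS TIME DYNAMIC TRAFFIC ASSIGNMENT WITH A SINGLE ORIGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Farver (2001) gave a continuous-time algorithm for Dynamic Traffic Assignment (DTA) with affine arc performance functions and stepwise demands. It combines exact network loading and exact shortest paths with the Method of Successive Averages (MSA). Its convergence was left unproved.

We show that the algorithm need not converge, even with a single origin. We construct an acyclic network with many destinations, at most two paths to each, and a unique equilibrium, which is stepwise. From the usual free-flow start, the equilibrium gap exceeds a positive constant at every iteration. This holds for the step sizes $1/k$, for all other step sizes with $\lambda_1=1$ and $0<\lambda_k\le 2/(k+1)$, and for every way of breaking ties. It also holds in Vickrey's point queue model.

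We also prove two convergence results, for step sizes that tend to zero and have a divergent sum. On our instance, MSA converges if route choice is restricted to any fixed time grid containing the demand breakpoints. In the affine model, the exact algorithm converges on acyclic single-origin networks in which no path contains two congestible arcs.

# CHAPTER 1. INTRODUCTION

## 1.1 The DTA Problem and Successive Averages

The DTA problem asks for time-dependent path flows under which no traveler could arrive sooner by changing path. A widely used solution method repeats three steps. It loads the current path flows on the network, assigns all demand to the resulting shortest paths, and averages this all-or-nothing assignment into the current flows.

Farver (2001) showed that each step can be carried out exactly in continuous time when arc travel times are affine in the number of vehicles on the arc and demands are stepwise. She proposed the resulting algorithm as a benchmark for discrete-time methods, and noted that its convergence had not been proved. The benchmark depends on that convergence, since exact iterations give an exact solution only if they approach an equilibrium.

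## 1.2 Motivation for the Single-Origin Case

With one origin, a traveler on a shortest path is never delayed by anyone who departs later. The equilibrium can therefore be built in order of departure time (Kuwahara and Akamatsu 1993). One might expect MSA to inherit this order, settling the earliest departures first and then the later ones.

In continuous time this reasoning fails. A mistake in the first iteration has weight $1/k$ after $k$ iterations. It directly decides the shortest paths only during an interval of length about $1/k$. However, the algorithm's response during that interval can cause a larger mistake in a longer interval, and so on. On our instance this growth makes up for the factor $1/k$. The flow rates stay close to an oscillating function of the product $kt$, where $t$ is the departure time.

## 1.3 Objectives and Contributions

We establish three results.

- **Non-convergence (Theorem 1).** There is an instance with one origin, many destinations, stepwise demands and a unique equilibrium, on which all iterates from the free-flow start stay a fixed distance from equilibrium. The first step size is 1, and the others may be chosen in any way, even adaptively, subject to $0<\lambda_k\le2/(k+1)$. With steps $1/k$, path shares that equal one half at equilibrium move forever between values below 0.1 and above 0.9. The result holds in the affine model and in the point queue model.
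- **Convergence on a grid (Theorem 2).** Suppose $\lambda_k\to0$ and $\sum\lambda_k=\infty$. On the same instance, MSA converges to the exact equilibrium on every fixed departure-time grid that contains the demand breakpoints.
- **Convergence without congestion in series (Theorem 3).** Under the step conditions of Theorem 2, the gap of the exact algorithm tends to zero in the affine model on every acyclic single-origin network with at most one congestible arc per path.

## 1.4 Background

### 1.4.1 Convergence Results

Powell and Sheffi (1982) proved convergence of MSA for static assignment. Mounce and Carey (2015), the closest earlier work, proved a general theorem that covers static problems with monotone, continuously differentiable costs. They also showed that the differentiability hypothesis fails in the dynamic queueing model.

Mounce (2006) proved convergence of a route-swapping process in that model when each route has one bottleneck. The convergence theorems surveyed by Han, Eve and Friesz (2018) all require some form of generalized monotonicity. For finitely many travelers who revise their routes one at a time, Satsukawa, Wada and Iryo (2019) proved convergence on a class of networks that includes those with one origin.

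### 1.4.2 Non-Convergence Results

MSA is a form of fictitious play, which can cycle in finite games (Shapley 1964). Best-response dynamics can also fail in static routing when delay functions differ between users (*Continuous Best-Response Dynamics in Concave Games*, 2026). In dynamic traffic models, instability is known for departure time choice (Iryo 2008; Bar-Gera, Boyles and Ravner 2026).

In our setting departure times are fixed and all travelers face the same arc travel times. Theorem 2 shows that the failure disappears when the instance is discretized in time. We know of no earlier proof that MSA can fail for single-origin route choice.

## 1.5 Outline

Chapter 2 formulates the problem and constructs the instance. Chapter 3 proves non-convergence. Chapter 4 proves the two convergence theorems, and Chapter 5 discusses what remains open.

# CHAPTER 2. FORMULATION AND CONSTRUCTION OF A CORRIDOR NETWORK

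## 2.1 Notation and Definitions

Each origin-destination (O-D) pair has a stepwise demand rate on a bounded period. Path flow rates $f=(f_p)$ are *feasible* if they are measurable, nonnegative and sum to the demand of each pair.

For an arc $a$, let $u_a,v_a$ be the entrance and exit flow rates, and let $U_a,V_a$ be their integrals. The network is empty at time 0. In the *affine model*, flow entering at time $t$ exits at time

$$s_a(t)=t+\beta_a+\alpha_a\,(U_a(t)-V_a(t)),\qquad \beta_a>0,\ \alpha_a\ge0. \tag{1}$$

The identity $V_a(s_a(t))=U_a(t)$ holds for the flow of each path, and flow leaving an arc enters the next arc of its path. We call $a$ *congestible* if $\alpha_a>0$.

We use the following known facts. For bounded measurable path flows, the loading has a unique solution, each $s_a$ is continuous and strictly increasing (the FIFO property), and $\alpha_av_a\le1$ (Friesz et al. 1993; Xu et al. 1999; Zhu and Marcotte 2000). For stepwise path flows, all arc flow rates are stepwise and $v_a(s_a(t))=u_a(t)/s_a'(t)$ (Farver 2001, Section 2.4).

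Put $\gamma_a(t)=1-\alpha_av_a(t)\in[0,1]$. Then $s_a'=\gamma_a+\alpha_au_a$, and the last identity becomes

$$\gamma_a(s_a(t))=\frac{\gamma_a(t)}{\gamma_a(t)+\alpha_au_a(t)}. \tag{2}$$

In the *point queue model* (Vickrey 1969), flow first waits in a queue that discharges at rate $1/\alpha_a$ while it is nonempty. It then travels for a time $\beta_a$.

Let $c_p(t)$ be the travel time on path $p$ for departure at time $t$ under the flow $f$. Define

$$\operatorname{Gap}(f)=\sum_p\int f_p(t)\Big(c_p(t)-\min_{p'}c_{p'}(t)\Big)\,dt,$$

where $p'$ ranges over the paths of the same O-D pair as $p$. A feasible flow is an *equilibrium* if its gap is zero. Uniqueness of equilibrium is understood up to null sets.

## 2.2 The DTA Algorithm

A *step rule* is a sequence $\lambda_k\in(0,1]$ with $\lambda_1=1$.

**Step 0.** Let $f^1$ assign all demand to free-flow shortest paths. Set $k=1$.

**Step 1.** Load $f^k$. Let $g^k$ be a feasible flow that, at each departure time, uses only paths that are shortest under $f^k$.

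**Step 2.** Set $f^{k+1}=(1-\lambda_k)f^k+\lambda_kg^k$. Increase $k$ by one and return to Step 1.

Farver's algorithm has $\lambda_k=1/k$. The rule $\lambda_k=2/(k+1)$ is the linearly weighted average of Liu, He and He (2009).

## 2.3 The Corridor

The instance depends on a large integer $N$ and a rational number $T\in(0,1]$. Both are absolute constants, fixed in Chapter 3.

The origin is node 0 of a corridor with nodes $0,1,\dots,n$, where $n=4N$. Arc $a$ leads from node $a-1$ to node $a$. It has $\beta_a=1$ and $\alpha_a=1+a\rho$, where $\rho\le1/n$ is a small positive rational. We write $\alpha_0=1$. Each of the nodes $1,\dots,n$ is a destination with only one path.

There are $2N$ further destinations, in two groups $A=\{1,\dots,N\}$ and $B=\{N+1,\dots,2N\}$. Destination $i$ is reached by a *near* ramp from corridor node $i$ and by a *far* ramp from corridor node

$$q(i)=\begin{cases}3N+1-i,& i\in A,\\ 5N+1-i,& i\in B.\end{cases}$$

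Thus one ramp leaves each of the nodes $1,\dots,n$. The intervals $[i,q(i)]$ within a group are nested, and each interval of $A$ crosses each interval of $B$.

Ramps have constant travel times. In the point queue model we ensure this by giving them capacity 1, which exceeds the capacity of every corridor arc.

## 2.4 Analysis of the Loading

Let $\ell_a(t)$ be the arrival time at corridor node $a$ for departure at time $t$. During a warm-up period $[0,t_0)$, the only demand is to node $n$, at rate 1. For $\theta\ge0$ put

$$L_a(\theta)=\ell_a(t_0+\theta)-\ell_a(t_0).$$

Let $Y_a(\theta)$ be the amount of flow that departs during $[t_0,t_0+\theta]$ on paths containing arc $a$.

**Lemma 1.** *In either model there are rational numbers $t_0,\theta_0>0$ and $\gamma_1,\dots,\gamma_n\in[0,\rho/3]$ with the following properties:*

*(i) a traveler departing at $t_0$ spends more than one time unit on each corridor arc; and*

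*(ii) for all departures after $t_0$ with total rate at most 2, and for $0\le\theta\le\theta_0$,*

$$L_0(\theta)=\theta,\qquad L_a(\theta)=\gamma_aL_{a-1}(\theta)+\alpha_aY_a(\theta). \tag{3}$$

**Proof of Lemma 1:**

Consider the affine model, and suppose for the moment that the warm-up never ends. We show by induction on $a$ that $\gamma_a(t)\to0$ as $t\to\infty$.

We have $u_a(t)\to1/\alpha_{a-1}$, by the induction hypothesis or, for $a=1$, directly. Hence there are $t_1$ and $\chi>1$ with $\alpha_au_a\ge\chi$ on $[t_1,\infty)$. By (2), $\gamma_a(s_a(t))\le\gamma_a(t)/\chi$ there. It follows that $\gamma_a\le\chi^{-m}$ beyond the $m$-th iterate of $t_1$ under $s_a$. This completes the induction.

Choose a rational $t_0$ so large that, for every $a$, the value of $\gamma_a(\cdot)$ just after $\ell_{a-1}(t_0)$ is at most $\rho/3$. Call this value $\gamma_a$. These values and the times $\ell_a(t_0)$ are rational, because the loading uses only rational operations. Each arc is discharging when the traveler departing at $t_0$ enters it, which gives (i).

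By FIFO, the restriction of $V_a$ to $[0,\ell_a(t_0)]$ does not depend on departures after $t_0$. It is piecewise linear. So there is $w>0$ such that, whatever those departures are, $1-\alpha_av_a=\gamma_a$ for a time $w$ after $\ell_{a-1}(t_0)$.

FIFO also gives $U_a(\ell_{a-1}(t_0+\theta))=t_0+Y_a(\theta)$. Taking increments in (1) now yields (3) as long as $L_{a-1}\le w$.

In the point queue model take $t_0=1$. Capacities decrease along the corridor, so the traveler departing at $t_0$ finds a queue on every arc. Let $w$ be the least of the waiting times. While a queue persists, the exit time increases by $\alpha_a$ times the entering flow. Thus (3) holds with $\gamma_a=0$ as long as $L_{a-1}\le w$.

In both models, (3) gives $L_a\le L_{a-1}+4\theta$. Any positive rational $\theta_0\le w/(4n+1)$ therefore suffices. □

Let $I$ be the identity matrix and $J$ the all-ones matrix of order $N$. We consider matrices $M$ satisfying

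$$|M_{ii'}-M^0_{ii'}|\le\frac1{4N}\ \text{ for all }i,i',\qquad M^0=\begin{pmatrix}I&J\\-J&I\end{pmatrix}. \tag{4}$$

Write $\mathbf 1_A\in\mathbb R^{2N}$ for the indicator vector of $A$.

**Lemma 2.** *The instance can be completed with rational ramp times and rational stepwise demands so that the following properties hold, after a change of the time origin and of the units of time and flow.*

*(i) The only demands $d_i(t)$ for the destinations in $A\cup B$ are those in the table below.*

*(ii) Let $x_i(t)$ be the cumulative departures on the near path to $i$ minus those on the far path. There is a matrix $M$ satisfying (4) such that, under every feasible flow and in each listed period, the near travel time minus the far travel time is a fixed positive multiple of*

$$\Delta_i(t)=(Mx(t)+\omega(t))_i .$$

*(iii) At free flow, every far path is strictly shorter than the corresponding near path.*

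| Period | Times | $d_i$, $i\in A$ | $d_i$, $i\in B$ | $\omega$ |
|---|---|---|---|---|
| First pulse | $[-4,-3]$ | $2$ | $0$ | $-4\,\mathbf 1_A$ |
| Second pulse | $[-2,-1]$ | $1/2$ | $0$ | $0$ |
| Main period | $[0,T]$ | $1$ | $1$ | $-\tfrac32M\mathbf 1_A$ |

**Proof of Lemma 2:**

Give each far ramp the travel time 1. Give the near ramp to $i$ the travel time $1+\ell_{q(i)}(t_0)-\ell_i(t_0)$. Then Lemma 1(i) implies (iii). For departures after $t_0$, the difference of travel times is $L_i-L_{q(i)}$.

Put $\tau=\theta_0/6$, and let the new time $t\in[-5,T]$ correspond to $\theta=\tau(t+5)$. In the original units, give destination $i$ the demand rate $\eta d_i$, where $\eta>0$ is a small rational. The new unit of cumulative flow is $\eta\tau$.

Let $\bar Y_a,\bar L_a$ be the values of $Y_a,L_a$ when each of these demands is split equally between its two paths. Then

$$Y_a=\bar Y_a-\frac{\eta\tau}2\sum_{i':\ i'<a\le q(i')}x_{i'} .$$

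Since (3) is linear,

$$L_i-L_{q(i)}=\bar L_i-\bar L_{q(i)}+\frac{\eta\tau}2(Mx)_i,$$

where the entries of $M$ are polynomials in the $\alpha_a$ and $\gamma_a$. When all $\alpha_a=1$ and all $\gamma_a=0$, the entry $(i,i')$ equals

$$\mathbf 1[\,i'<q(i)\le q(i')\,]-\mathbf 1[\,i'<i\le q(i')\,].$$

This is 1 for $i=i'$ and 0 for distinct nested intervals. It is 1 for $i\in A$, $i'\in B$, and $-1$ for $i\in B$, $i'\in A$. These are the entries of $M^0$, so (4) holds if $\rho$ is small enough.

Extend $\omega$ to $[-5,T]$ by linear interpolation, with $\omega(-5)=0$. To obtain (ii), it suffices to arrange that

$$\bar L_a=\theta+\frac{\eta\tau}2\,\omega_a(t)\ \ (1\le a\le2N),\qquad \bar L_a=\theta\ \ \text{otherwise}.$$

By (3), this requires $\bar Y_a=(\bar L_a-\gamma_a\bar L_{a-1})/\alpha_a$. We therefore give corridor node $a$ the stepwise demand rate

$$\frac{d}{d\theta}(\bar Y_a-\bar Y_{a+1})-\frac\eta2\,d_{i(a)},$$

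where $\bar Y_{n+1}=0$ and $i(a)$ is the destination of the ramp at $a$.

As $\eta\to0$, this rate tends uniformly to $(1-\gamma_a)/\alpha_a-(1-\gamma_{a+1})/\alpha_{a+1}$, with the second term absent for $a=n$. The limit is positive, because for $a<n$ we have $\gamma_a\alpha_{a+1}\le2\rho/3<\alpha_{a+1}-\alpha_a$. The total demand rate tends to $(1-\gamma_1)/\alpha_1<1$.

For small $\eta$ the demands are thus nonnegative and Lemma 1 applies. All demand ends at $t=T$. □

From now on we use the new units. Put $y=x-\tfrac32\mathbf 1_A$, so that $\Delta=My$ in the main period.

## 2.5 Existence and Uniqueness of the Equilibrium

The symmetric part of $M^0$ is the identity. By (4), the absolute row and column sums of $M-M^0$ are at most $1/2$. Hence

$$\xi^{\mathsf T}M\xi\ge\tfrac12|\xi|^2\qquad\text{for all }\xi. \tag{5}$$

**Lemma 3.** *The instance has the following properties:*

*(i) in the first pulse, the near paths to $A$ are strictly shorter under every feasible flow;*

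*(ii) in the second pulse, the far paths to $A$ are strictly shorter if the whole first pulse went near, and the near paths are strictly shorter if it all went far; and*

*(iii) there is exactly one equilibrium. It sends the first pulse near and the second pulse far, and it splits each $d_i$ equally in the main period.*

**Proof of Lemma 3:**

Before time 0, $x$ is supported on $A$. For $i\in A$ we therefore have $|(Mx)_i-x_i|\le\tfrac12\|x\|_\infty$.

In the first pulse $\|x\|_\infty\le2$, so $\Delta_i\le3-4<0$. If this pulse went near, then in the second pulse every $x_i$ with $i\in A$ lies in $[3/2,5/2]$. Hence $\Delta_i\ge3/2-5/4>0$. The other case is symmetric. This proves (i) and (ii).

Every equilibrium thus treats the pulses as stated, and has $y(0)=0$. Almost everywhere in the main period, $y_i'=-\operatorname{sign}\Delta_i$ where $\Delta_i\neq0$, and $\Delta_i'=0$ where $\Delta_i=0$. Therefore

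$$\frac d{dt}\sum_i|\Delta_i|=-\sum_iy_i'\Delta_i'=-(y')^{\mathsf T}My'\le0 .$$

It follows that $My\equiv0$, and (5) gives $y\equiv0$. Conversely, the flow described in (iii) uses only shortest paths. □

# CHAPTER 3. NON-CONVERGENCE OF THE CONTINUOUS-TIME ALGORITHM

In this chapter $M$ is any matrix satisfying (4), and $\varepsilon=2/N$. The constants implied by $O(\varepsilon)$ are absolute. We take $N$ large enough for the finitely many numerical inequalities below.

To motivate the analysis, take $\lambda_k=1/k$ and treat the iteration number as a continuous variable $\kappa$. Suppose that the all-or-nothing assignment at $(\kappa,t)$ has near-minus-far rates $b(\kappa t)$. Adding the assignments over iterations up to $k$ and times up to $t$ gives

$$\int_0^t\!\!\int_0^kb(\kappa t')\,d\kappa\,dt'=\int_0^{kt}b(\zeta)\ln(kt/\zeta)\,d\zeta .$$

The two pulses will contribute the constant $\mathbf 1_A$. For $b:[0,\infty)\to\{-1,1\}^{2N}$ we therefore define

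$$\Phi(z)=\mathbf 1_A+\int_0^zb(\zeta)\ln(z/\zeta)\,d\zeta,\qquad \Psi=\frac1NM\Phi .$$

Then $\Phi'(z)=z^{-1}\int_0^zb$. In particular $|\Phi_i'|\le1$ and $|\Phi_i(z)|\le1+z$.

Section 3.1 constructs $b$ with $b_i=-\operatorname{sign}\Psi_i$. Section 3.2 proves that the true iterates follow it forever.

## 3.1 A Self-Similar Solution

Let $r=13/3$ and $\varphi(x)=x(1-\ln x)$. The function $\varphi$ is increasing on $(0,1]$. We need the following values:

$$2\varphi(r^{-1})-2\varphi(r^{-3})=1.0056\ldots,\quad 2\varphi(1)-2\varphi(r^{-2})=1.58\ldots,\quad 2\varphi(1/6)=0.93\ldots, \tag{6}$$

$$\mu:=1-\frac2r=0.5384\ldots,\qquad \nu:=\frac4r\big(1-r^{-1/2}\big)+\frac4{r^3-r}=0.5315\ldots. \tag{7}$$

Let $G_j=A$ for even $j$ and $G_j=B$ for odd $j$. Define signs by $\sigma_0=\sigma_1=-1$ and $\sigma_{j+2}=-\sigma_j$.

**Lemma 4.** *There are numbers $1=Z_1<Z_2<\cdots$ with $r\le Z_{j+1}/Z_j\le6$, a right-continuous function $b$, and a constant $c_0>0$ depending only on $N$, with the following properties.*

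*(i) Initially $b_i=-1$ on $A$ and $b_i=1$ on $B$. For each $j\ge1$ with $i\in G_j$, the function $b_i$ switches to $\sigma_j$ at a point $z_{ij}$ with $|z_{ij}-Z_j|\le4\varepsilon Z_j$. It has no other switches. We denote its set of switches by $\mathcal Z_i$.*

*(ii) Outside $\mathcal Z_i$ we have $b_i=-\operatorname{sign}\Psi_i$.*

*(iii) If $|z-\zeta|\le\varepsilon\zeta$ for some $\zeta\in\mathcal Z_i$, then $|\Psi_i(z)|\ge(\mu-O(\varepsilon))|z-\zeta|$. For all other $z$, $|\Psi_i(z)|\ge c_0(1+z)$.*

*(iv) For $j\ge1$ we have $\|\Phi(Z_j)\|_\infty\ge Z_j/2$. For $i\in G_j$ we have $\sigma_j\Phi_i'\ge7/8-O(\varepsilon)$ on $[16Z_j,18Z_j]$.*

**Proof of Lemma 4:**

Let $P_j$ be the average of $\sigma_{j-1}\Phi_i$ over $i\in G_{j-1}$. A row of $M/N$ differs from $\pm1/N$ times the indicator of the other group by a vector of absolute sum at most $\varepsilon$. Hence, for every $b$ and every $i\in G_j$,

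$$|-\sigma_j\Psi_i-P_j|\le\varepsilon(1+z),\qquad|-\sigma_j\Psi_i'-P_j'|\le\varepsilon. \tag{8}$$

We place the switches in stages. Stage $j$ places the points $z_{ij}$. Put $Z_0=0$.

*Base Case.* Before any switch is placed, $P_1(z)=z-1$, which vanishes at $Z_1=1$. Switches in $B$ do not affect $P_1$. Increase $z$ from 0, and switch each $b_i$ with $i\in B$ when $\Psi_i$ first vanishes. By (8), this happens within $4\varepsilon$ of 1.

*Induction Step.* Let $j\ge2$. Suppose that the switches of all earlier stages have been placed, and no others. Let $i\in G_{j-1}$.

Moving each switch $z_{im}$ to $Z_m$ changes $\Phi_i'$ by $O(\varepsilon)$, because the $Z_m$ grow geometrically. It thus changes $\Phi_i(z)$ by $O(\varepsilon z)$. Also, $\int_0^{Z}\ln(z/\zeta)\,d\zeta=z\varphi(Z/z)$. For $z\ge Z_{j-1}$ we obtain

$$\sigma_{j-1}\Phi_i'(z)=1-\frac{2Z_{j-1}}z+\frac{2Z_{j-3}}z-\cdots+O(\varepsilon)\ \ge\ 1-\frac{2Z_{j-1}}z-O(\varepsilon), \tag{9}$$

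$$\frac{P_j(z)}z=1-2\varphi(Z_{j-1}/z)+R_j(z)+O(\varepsilon). \tag{10}$$

Here $R_j=2\varphi(Z_{j-3}/z)-2\varphi(Z_{j-5}/z)+\cdots$, and both alternating sums run over positive indices. For odd $j$, the constant $\mathbf 1_A$ adds to $R_j$ a last term $\pm1/z$, which continues the alternation. In particular $R_2=0$ and $R_3=1/z$.

For $z\ge Z_2$ we have $1/z\le2\varphi(Z_2/(r^2z))$, since $(2/r)(1+2\ln r)>1$. The terms of $R_j$ therefore decrease in size, and

$$0\le R_j(z)\le2\varphi\big(Z_{j-1}/(r^2z)\big).$$

The function $2\varphi(x)-2\varphi(x/r^2)$ is concave, so its minimum on $[1/r,1]$ is at an endpoint. Now (6) and (10) give

$$P_j(z)\le-\frac z{200}\ \text{ on }[Z_{j-1},rZ_{j-1}],\qquad P_j(Z_{j-1})\le-\frac{Z_{j-1}}2,\qquad P_j(6Z_{j-1})>0. \tag{11}$$

By (9), $P_j'\ge\mu-O(\varepsilon)$ beyond $rZ_{j-1}$. Thus $P_j$ has exactly one zero there. We call it $Z_j$, and we have $Z_j\le6Z_{j-1}$.

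Now let $i\in G_j$. Switches in $G_j$ do not affect $P_j$. However they are placed, (8) shows that $-\sigma_j\Psi_i$ is negative at $rZ_{j-1}$, has slope at least $1/2$ beyond that point, and has absolute value at most $2\varepsilon Z_j$ at $Z_j$.

Increase $z$ from $rZ_{j-1}$, and switch each $b_i$ with $i\in G_j$ when $\Psi_i$ first vanishes. The resulting points satisfy (i). A switch does not change $\Psi$ to its left, so each $z_{ij}$ remains a zero of $\Psi_i$ at all later stages. This completes the construction.

*Verification of (ii)–(iv).* The later switches in $G_{j-1}$ change $\Phi_i'$ on $[0,Z_{j+1}]$ by only $O(\varepsilon)$. For the final $b$, relations (9)–(11) therefore hold on $[Z_{j-1},Z_{j+1}]$. The inequality in (9) also holds for $j=1$.

For $i\in G_j$, (8) gives

$$-\sigma_j\Psi_i(z)\le-z/400\quad\text{on }[Z_{j-1},rZ_{j-1}],\ j\ge2,$$

$$-\sigma_j\Psi_i'(z)\ge\mu-O(\varepsilon)\quad\text{on }[(1-\varepsilon)rZ_{j-1},Z_{j+1}].$$

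The second interval contains the zero $z_{ij}$ and all points within $\varepsilon z_{ij}$ of it.

For $i\in B$ these intervals cover $[0,\infty)$. For $i\in A$ they cover $[1,\infty)$. On $[0,1]$ we then have $\Psi_i\ge1/(2N)$, since $\Psi_i(0)\ge1/(2N)$ by (4) and $\Psi_i'\ge1-O(\varepsilon)$.

This proves (ii) and the first part of (iii). The second part follows because $|z-\zeta|>\varepsilon\zeta$ and $\zeta\ge1/2$ imply $|z-\zeta|\ge\varepsilon(1+z)/4$.

Finally, (iv) follows from (11) and (9) with $j+1$ in place of $j$, since $r^2>18$. □

## 3.2 Comparison with the Discrete Iteration

Finite steps displace the switches, and a displaced switch displaces later ones. The inequality $\nu<\mu$ prevents these errors from accumulating.

**Lemma 5.** *There is a rational $T\in(0,\varepsilon]$, depending only on $N$, with the following property. Let $0=K_0<1=K_1<K_2<\cdots$ satisfy $K_{k+1}-K_k\le2\sqrt{K_k}$ for $k\ge1$. Let $h^k:[0,T]\to[-1,1]^{2N}$ be measurable, and put*

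$$\dot S^k=\sum_{m=1}^k(K_m-K_{m-1})h^m,\qquad S^k(t)=\mathbf 1_A+\int_0^t\dot S^k .$$

*Suppose that $h_i^{k+1}(t)=-\operatorname{sign}(MS^k(t))_i$ whenever $k\ge1$ and $(MS^k(t))_i\ne0$. Then for $k\ge1$, $0<t\le T$ and $z=K_kt$,*

$$\Big\|\frac{\dot S^k(t)}{K_k}-\Phi'(z)\Big\|_\infty\le\frac2{K_k}+3\varepsilon,\qquad \|S^k(t)-\Phi(z)\|_\infty\le2t+5\varepsilon z. \tag{12}$$

**Proof of Lemma 5:**

Put $C=2000$. Choose $T$ so that $(C+3)\sqrt T\le\min(\varepsilon,c_0/7)$.

*Induction Hypothesis $(H_k)$.* For every $i$ and every $t\in(0,T]$, we have $h_i^{k+1}(t)=b_i(K_kt)$ unless $|K_kt-\zeta|\le C\zeta\sqrt t$ for some $\zeta\in\mathcal Z_i$.

Fix $k\ge1$ and assume $(H_m)$ for $1\le m<k$. For $k=1$ this assumes nothing. We prove (12) and then $(H_k)$.

*Bound on the accumulated error.* Fix $i$ and $t$. Put $h(\kappa)=h_i^{m+1}(t)$ for $K_m\le\kappa<K_{m+1}$. Then

$$\dot S_i^k(t)-K_k\Phi_i'(K_kt)=\int_0^{K_k}\big(h(\kappa)-b_i(\kappa t)\big)\,d\kappa .$$

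The range $\kappa<1$ contributes at most 2 in absolute value.

Suppose that the integrand is nonzero at $\kappa\in[K_m,K_{m+1})$, where $m\ge1$. Then either the exception in $(H_m)$ occurs for some switch $\zeta$, or some switch $\zeta$ lies in $(K_mt,\kappa t]$. In both cases $K_mt\le1.1\zeta$. Since $\zeta\ge1/2$,

$$\kappa t-K_mt\le2\sqrt{K_mt}\,\sqrt t\le3\zeta\sqrt t .$$

In both cases, therefore, $|\kappa t-\zeta|\le(C+3)\zeta\sqrt t\le\varepsilon\zeta$.

So for $\kappa\ge1$ the integrand vanishes outside disjoint intervals with centers $\zeta/t$ and half-lengths $(C+3)\zeta/\sqrt t$. On one half of such an interval $b_i=1$, and the integrand lies in $[-2,0]$. On the other half it lies in $[0,2]$. The interval thus contributes at most $2(C+3)\zeta/\sqrt t$ in absolute value. It contributes nothing unless $(1-\varepsilon)\zeta\le K_kt$. Hence

$$|\dot S_i^k(t)-K_k\Phi_i'(K_kt)|\le2+\frac{2(C+3)}{\sqrt t}\sum_{\zeta\in\mathcal Z_i,\ (1-\varepsilon)\zeta\le K_kt}\zeta. \tag{13}$$

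Integrating from 0 to $t$, with $z=K_kt$, gives

$$|S_i^k(t)-\Phi_i(z)|\le2t+(C+3)\sqrt t\,z\,E_i(z), \tag{14}$$

where

$$E_i(z)=4\sum_{\zeta\in\mathcal Z_i}\frac\zeta z\Big(1-\sqrt{(1-\varepsilon)\zeta/z}\Big)^+ .$$

Consecutive points of $\mathcal Z_i$ have ratio greater than 18. The sum in (13) is therefore at most $1.1z$, and $E_i\le5$. This proves (12).

*Induction Step.* Fix $i$ and $t$ such that $|z-\zeta|>C\zeta\sqrt t$ for all $\zeta\in\mathcal Z_i$. Put

$$e=\Big|\frac1N(MS^k(t))_i-\Psi_i(z)\Big| .$$

By Lemma 4(ii), it suffices to show that $e<|\Psi_i(z)|$.

Suppose first that $|z-\zeta|>\varepsilon\zeta$ for all $\zeta\in\mathcal Z_i$. By (14) and Lemma 4(iii),

$$e\le6(C+3)\sqrt t\,(1+z)<c_0(1+z)\le|\Psi_i(z)| .$$

Suppose instead that $|z-\zeta|\le\varepsilon\zeta$ for $\zeta=z_{ij}$. Let $i'$ belong to the other group. Only its switches from stages $j-1,j-3,\dots$ contribute to $E_{i'}(z)$. Their ratios to $z$ are at most $1+O(\varepsilon)$ times $r^{-1},r^{-3},\dots$, respectively.

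For the first of these switches we use that $x(1-\sqrt x)$ increases on $[0,4/9]$. For the others we bound the factor in parentheses by 1. This gives $E_{i'}(z)\le\nu+O(\varepsilon)$.

Row $i$ of $M/N$ is a signed average over the other group, plus a vector of absolute sum at most $\varepsilon$. Using (14), (7) and $t\le2\zeta\sqrt t$, we obtain

$$e\le\big(5+0.533\,(C+3)\big)\zeta\sqrt t<1073\,\zeta\sqrt t .$$

On the other hand, Lemma 4(iii) gives

$$|\Psi_i(z)|\ge0.537\,C\zeta\sqrt t=1074\,\zeta\sqrt t .$$

This proves $(H_k)$. □

## 3.3 The Non-Convergence Theorem

**Theorem 1.** *In the affine model, and also in the point queue model, there is an instance with rational data, stepwise demands, one origin, an acyclic network and at most two paths per O-D pair, and there is $\delta>0$, such that the following properties hold.*

*(i) The instance has a unique equilibrium $f^*$, which is stepwise. On an interval of departure times, every O-D pair with two paths has positive demand and splits it equally.*

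*(ii) Run the algorithm of Section 2.2 with any step rule satisfying $\lambda_k\le2/(k+1)$ and any tie-breaking. Then $\operatorname{Gap}(f^k)\ge\delta$ for every $k$. Moreover, the cumulative path flows of $f^k$ and $f^*$ differ by at least $\delta$ in the supremum norm.*

*(iii) Suppose in addition that $\sum\lambda_k=\infty$. Fix a pair with two paths and a departure time inside the interval of (i). The share of each of its paths exceeds $0.9$ for infinitely many $k$, and is below $0.1$ for infinitely many $k$.*

**Proof of Theorem 1:**

Take the instance of Lemma 2, with $N$ as in this chapter and $T$ as in Lemma 5. Part (i) is Lemma 3(iii).

Put $K_0=0$, $K_1=1$ and $K_k=K_{k-1}/(1-\lambda_k)$ for $k\ge2$. Then

$$K_kf^{k+1}=\sum_{m=1}^k(K_m-K_{m-1})g^m .$$

The bound on the steps gives $K_k\le k(k+1)/2\le k^2$. It also gives $K_{k+1}-K_k\le2K_k/k\le2\sqrt{K_k}$.

By Lemma 2(iii), $f^1$ uses only far ramps. By Lemma 3(i), every $g^k$ sends the first pulse near, and hence so does every $f^k$ with $k\ge2$. By Lemma 3(ii), $g^1$ sends the second pulse near, while every later $g^k$ sends it far.

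Let $y^k$ be the function $y$ of the flow $f^k$. We have shown that $K_ky^{k+1}(0)=\mathbf 1_A$. Let $h^k$ be the near-minus-far rates of $g^k$ in the main period. Since $\Delta=My$ there, Lemma 5 applies with $S^k=K_ky^{k+1}$.

*Proof of (ii).* We claim that $\max_{[0,T]}\|y^k\|_\infty\ge T/24$ for all $k$. This is clear for $y^1$, because $y^1(0)=-4\,\mathbf 1_A$. If $K_kT<1$, then $\|y^{k+1}(0)\|_\infty=1/K_k>T$.

Otherwise choose $j$ with $Z_j\le K_kT<Z_{j+1}$, and put $t=Z_j/K_k\in[T/6,T]$. Lemma 4(iv) and (12) give $\|S^k(t)\|_\infty\ge Z_j/4$. Hence $\|y^{k+1}(t)\|_\infty\ge t/4$, which proves the claim. As $y\equiv0$ in the main period at equilibrium, the cumulative path flows stay a fixed distance from those of $f^*$.

The gap is a positive constant times

$$\sum_i\int\big(d_i|\Delta_i|+x_i'\Delta_i\big)\,dt .$$

The feasible functions $x$ form a compact set in the supremum norm. The gap is continuous on this set, since uniform convergence of $x$ implies uniform convergence of $\Delta$ and weak convergence of $x'$. It vanishes only at the equilibrium. It therefore has a positive minimum on the closed subset where $\max_{[0,T]}\|y\|_\infty\ge T/24$.

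*Proof of (iii).* Here $K_k\to\infty$ and $K_{k+1}/K_k\to1$. For fixed $t\in(0,T)$, the sequence $K_kt$ thus visits $[16Z_j,18Z_j]$ for every large $j$.

At such a visit, Lemma 4(iv) and (12) give $\sigma_j\dot S^k_i(t)/K_k>0.8$ for $i\in G_j$. The near share of destination $i$ in $f^{k+1}$ is $\tfrac12(1+\dot S_i^k(t)/K_k)$. Since $\sigma_{j+2}=-\sigma_j$, (iii) follows. □

Farver's algorithm stops when $\sum_p\int|f_p^{k+1}-f_p^k|$ falls below a tolerance. This quantity is at most $2\lambda_k$ times the total demand. On our instance the algorithm therefore stops for every positive tolerance, and it always returns a flow with gap at least $\delta$.

# CHAPTER 4. TWO CASES IN WHICH AVERAGING CONVERGES

Throughout this chapter the step rule satisfies $\lambda_k\to0$ and $\sum\lambda_k=\infty$.

## 4.1 Averaging with Vanishing Errors

The next lemma adapts two known arguments to Hilbert space. These are the passage to a limiting differential inclusion (Benaïm, Hofbauer and Sorin 2005) and the Lyapunov function for best-response dynamics in monotone games (Hofbauer and Sandholm 2009).

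**Lemma 6.** *Let $\mathcal F$ be a bounded closed convex subset of a Hilbert space $\mathcal H$. Let $c(f)=\mathcal Af+c(0)$, where $\mathcal A$ is a compact linear operator with $\langle\mathcal A\xi,\xi\rangle\ge0$ for all $\xi$. Put*

$$\psi(f)=\min_{g\in\mathcal F}\langle c(f),g\rangle,\qquad\Gamma(f)=\langle c(f),f\rangle-\psi(f).$$

*Suppose that $f^1,g^k\in\mathcal F$, that $f^{k+1}=(1-\lambda_k)f^k+\lambda_kg^k$, and that $\langle c(f^k),g^k\rangle-\psi(f^k)\to0$. Then $\Gamma(f^k)\to0$.*

**Proof of Lemma 6:**

Since $\mathcal A$ is compact, $c$ takes weakly convergent sequences to strongly convergent ones. Hence $\psi$ and $\Gamma$ are continuous along weakly convergent sequences in $\mathcal F$.

Interpolate the $f^k$ linearly, giving step $k$ the duration $\lambda_k$. Interpolate the $g^k$ as a step function. Suppose that $\Gamma(f^k)\ge\delta'>0$ along a subsequence. Fix $L>0$, take the pieces of duration $L$ that end at these iterates, and shift them to $[0,L]$.

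Along a further subsequence, the initial points converge weakly, and the derivatives converge weakly in $L^2([0,L];\mathcal H)$. The pieces then converge weakly at every time to a Lipschitz curve $f(\kappa)\in\mathcal F$. Since $\lambda_k\to0$, the step functions converge weakly to $g=f+f'$. By convexity, $g(\kappa)\in\mathcal F$ almost everywhere.

The costs converge strongly, so $\int_0^L(\langle c(f),g\rangle-\psi(f))\,d\kappa=0$. Thus $g(\kappa)$ attains the minimum in $\psi(f(\kappa))$ for almost every $\kappa$.

At such a $\kappa$, the function $\kappa'\mapsto\langle c(f(\kappa')),g(\kappa)\rangle-\psi(f(\kappa'))$ has a minimum. It follows that $\frac d{d\kappa}\psi(f)=\langle\mathcal Af',g\rangle$ almost everywhere. Therefore

$$\frac d{d\kappa}\Gamma(f)=\langle\mathcal Af',f-g\rangle+\langle c(f),g-f\rangle=-\langle\mathcal Af',f'\rangle-\Gamma(f)\le-\Gamma(f).$$

This gives $\delta'\le\Gamma(f(L))\le e^{-L}\sup_{\mathcal F}\Gamma$, which is false for large $L$. □

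## 4.2 Route Choice on a Fixed Grid

Divide the demand period into finitely many intervals $(t_{m-1},t_m]$, with every demand breakpoint among the endpoints. Fix a sample time $\hat t_m\in(t_{m-1},t_m]$ in each interval. The *grid algorithm* modifies Step 1 by assigning the whole demand of each O-D pair in an interval to a path that is shortest at the sample time. The loading remains exact.

**Theorem 2.** *On the instance constructed for Theorem 1, the path flow rates of the grid algorithm converge to the equilibrium $f^*$. This holds for every such grid, and for every step rule with $\lambda_k\to0$ and $\sum\lambda_k=\infty$.*

**Proof of Theorem 2:**

By Lemma 3, the two pulses are assigned as in the proof of Theorem 1. Their flows converge to the equilibrium flows, and $y^k(0)\to0$.

We continue by induction over the intervals of the main period. Suppose that $y^k(t_{m-1})\to0$. Let $\xi^k\in[-1,1]^{2N}$ be the constant value of $(y^k)'$ on the next interval. Then

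$$\Delta(\hat t_m)=(\hat t_m-t_{m-1})M\xi^k+o(1).$$

Lemma 6 applies with $\mathcal F=[-1,1]^{2N}$ and $c(\xi)=M\xi$. By (5), $\Gamma(\xi)\ge\tfrac12|\xi|^2$. Hence $\xi^k\to0$ and $y^k(t_m)\to0$. □

## 4.3 One Congestible Arc per Path

**Theorem 3.** *Consider the affine model with stepwise demands on an acyclic network with one origin, in which no path contains two congestible arcs. Run the algorithm of Section 2.2 with $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Then $\operatorname{Gap}(f^k)\to0$, and the cumulative entrance flow of every congestible arc converges uniformly.*

**Proof of Theorem 3:**

The part of a path before its congestible arc has constant travel time. By FIFO, a path that reaches this arc later than necessary is never shortest, so we discard such paths. All remaining flow reaches a congestible arc $a$ a fixed time $\tau_a$ after departure.

Put $F_a(t)=U_a(t+\tau_a)$ and $W_a(t)=V_a(t+\tau_a)$. Then $F_a$ is the cumulative departure flow on the paths through $a$. Such a path $p$, with free-flow time $\beta_p$, has travel time

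$$c_p(t)=\beta_p+\alpha_aF_a(t)-\alpha_aW_a(t). \tag{15}$$

Paths with no congestible arc have constant travel times.

Let $\beta=\min_a\beta_a$. Assume that every $F_a^k$ converges uniformly on $[0,\theta]$, which is true for $\theta=0$. We prove the same on $[0,\theta+\beta]$.

The functions $W_a^k$ are $(1/\alpha_a)$-Lipschitz. Each locally uniform limit point $W_a$ vanishes on $[0,\beta_a]$. With $F_a=\lim F_a^k$, it satisfies $W_a\le F_a$ and

$$W_a\big(t+\beta_a+\alpha_a(F_a(t)-W_a(t))\big)=F_a(t)\qquad(0\le t\le\theta).$$

These conditions determine $W_a$ on $[0,\theta+\beta_a]$, in successive intervals of length $\beta_a$. Hence $W_a^k$ converges uniformly on $[0,\theta+\beta]$.

On this interval, replace $W_a$ in (15) by its limit. The modified costs differ from the true costs of $f^k$ by $o(1)$, uniformly. They are affine in $f$, and their linear part $\mathcal A$ is a compact integral operator on $L^2$.

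If $\Xi_a$ is the cumulative flow through $a$ that corresponds to a vector $\xi$ of path flow rates, then

$$\langle\mathcal A\xi,\xi\rangle=\sum_a\alpha_a\int_0^{\theta+\beta}\Xi_a\Xi_a'=\frac12\sum_a\alpha_a\,\Xi_a(\theta+\beta)^2\ge0 .$$

By Lemma 6, the gap over $[0,\theta+\beta]$ tends to zero for the modified costs, and hence for the true costs. Every weak limit point of $f^k$ is an equilibrium for the modified costs.

Two such equilibria $f,\tilde f$ satisfy $\sum_p(c_p-\tilde c_p)(f_p-\tilde f_p)\le0$ at almost every time. This says that

$$\frac d{dt}\sum_a\alpha_a(F_a-\tilde F_a)^2\le0,$$

so $F_a=\tilde F_a$ for every congestible arc. The $F_a^k$ are uniformly Lipschitz and have only one limit point. They therefore converge uniformly on $[0,\theta+\beta]$. Finitely many such steps cover the demand period. □

# CHAPTER 5. CONCLUSIONS AND FURTHER DIRECTIONS OF RESEARCH

Exact loading and exact shortest paths do not make successive averaging an exact method for DTA. The method can fail on a single corridor with off-ramps whose equilibrium is unique and stepwise. On that instance the grid algorithms of Section 4.2 converge to the equilibrium, while their continuous-time counterpart does not. A continuous-time solution used as a benchmark should therefore be checked by its equilibrium gap, since a small difference between successive iterates does not certify it.

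Our instance is large and the constant $\delta$ is small. We have not tried to optimize either. The construction also makes all pairs of alternative paths tie at the same departure time, so it does not show how often the failure occurs in practice.

Three questions remain:

- Can the failure occur with a single destination, or with only two congestible arcs per path?
- Does it persist on an open set of instances?
- What happens for step sizes larger than $2/(k+1)$, which the error estimate of Lemma 5 does not cover?
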